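# A DIRECT PROOF OF STRONG CONVERGENCE OF VISCOSITY APPROXIMATIONS IN UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Chang, Lee and Chan for an $m$-accretive mapping and a nonexpansive mapping in a uniformly smooth Banach space, under their hypotheses. The step sizes define a Banach limit for which the basic distance estimate telescopes. The proof needs neither Reich's theorem on the implicit path, nor asymptotic regularity, nor a lemma on recursive inequalities. The one fixed point result that it uses is proved in full.

*AMS Mathematics Subject Classification:* 47H09; Secondary 47H06, 47J25.

*Key words and phrases:* Viscosity approximation; Halpern iteration; accretive mapping; Banach limit; uniformly smooth space.

## 1. Introduction and preliminaries

Let $E$ be a real Banach space and let $C\subset E$ be nonempty, closed and convex. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $F(T)$ denotes its fixed point set. A *contraction* is a mapping with a Lipschitz constant $\alpha\in(0,1)$. All spaces below are smooth: for each $x\in E$ there is exactly one $Jx\in E^*$ with
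$$\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2 .$$
This *normalized duality mapping* satisfies $J(tx)=tJx$ for real $t$.

A possibly multivalued mapping $A$ in $E$ is *accretive* if $\langle v-v',J(u-u')\rangle\ge0$ whenever $v\in Au$ and $v'\in Au'$. It is *$m$-accretive* if, moreover, $I+rA$ is onto for every $r>0$. For $x=u+rv$ and $x'=u'+rv'$, accretivity gives $\|u-u'\|^2\le\langle x-x',J(u-u')\rangle$. Hence the resolvent $J_r=(I+rA)^{-1}$ of an $m$-accretive mapping is nonexpansive on $E$. Clearly $F(J_r)=A^{-1}(0)$.

Given a nonexpansive $T$ and a contraction $f$ of $C$, consider the scheme
$$
x_0\in C,\qquad
\begin{cases}
y_n=\beta_nx_n+(1-\beta_n)Tx_n,\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,
\end{cases}\qquad n\ge0. \tag{1.1}
$$
For $\beta_n=0$ and constant $f$ this is Halpern's iteration [5], studied by Wittmann [16] in Hilbert spaces and by Shioji and Takahashi [13] and Xu [17] in Banach spaces. The contraction $f$ comes from Moudafi [11] and Xu [18], and the intermediate step from Kim and Xu [6]. Chang, Lee and Chan [4, Theorem 2.1] treated $T=SJ_r$, with $S$ nonexpansive, in uniformly smooth spaces. Their theorem is stated in full as Corollary 2.1 below.

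The earlier proofs in uniformly smooth spaces that are known to us, including the shortened and unified treatment of Chancelier [3], have four parts:

(a) asymptotic regularity, that is, $x_{n+1}-x_n\to0$ and $x_n-Tx_n\to0$;

(b) strong convergence, as $t\to0$, of the implicit path $z_t=tf(z_t)+(1-t)Tz_t$, which is Reich's theorem [12] or its extension [18];

(c) a comparison of $x_n$ with $z_t$, followed by a double limit in $n$ and $t$;

(d) a distance estimate and a lemma on recursive inequalities.

Suzuki [14] reduces general $f$ to constant $f$, but the constant case must then still be proved. The deepest part is (b). Its usual proof minimizes an asymptotic distance function, invokes a fixed point theorem on the set of minimizers, extracts a convergent subsequence, and identifies the limit by a variational inequality. Kohlenbach and Sipoş [8] give an account of that proof and of the results that depend on it.

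Our purpose is to show that, with the right Banach limit, this argument applies directly to $\{x_n\}$. One convergence proof then replaces two. Parts (a) and (c), the implicit path and the recursion lemma all disappear, at the cost of one summation by parts.

The ingredients have known sources. The minimization goes back to Reich [12], and in its Banach limit form to Bruck and Reich [2] and Takahashi and Ueda [15]. The summation by parts is an instance of Lorentz's criterion for strongly regular summation methods [10]. Our contribution is the choice (2.2) of the Banach limit and its use through inequality (2.3).

We need two definitions and one lemma.

**Definition 1.1.** The space $E$ is *uniformly smooth* if $(\|x+ty\|-\|x\|)/t$ converges as $t\to0$, uniformly in unit vectors $x,y$. The limit is then $\langle y,Jx\rangle$.

Such a space is reflexive [9, Section 1.e]. Also,
$$
\|x+h\|^2=\|x\|^2+2\langle h,Jx\rangle+o(\|h\|)\qquad(h\to0), \tag{1.2}
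$$
uniformly for $x$ in bounded sets. This is the definition, squared and rescaled: given $\varepsilon>0$, there is $\delta>0$ such that the remainder has modulus at most $\varepsilon\|x\|\|h\|$ if $\|h\|\le\delta\|x\|$, and otherwise it has modulus at most $(1+4/\delta)\|h\|^2$. By (1.2), $x\mapsto\langle h,Jx\rangle$ is a locally uniform limit of continuous difference quotients. Since $\|Jx\|=\|x\|$, it follows that $\langle h,Jx\rangle$ is jointly continuous in $(h,x)$.

**Definition 1.2.** A *Banach limit* is a positive linear functional $\{s_n\}\mapsto\mu_ns_n$ on the bounded real sequences that extends the ordinary limit and satisfies $\mu_ns_{n+1}=\mu_ns_n$.

The lemma is known in substance. It is usually derived from Baillon's fixed point theorem for uniformly smooth spaces [1]. We prove that part as well, using Kirk's device of a minimal invariant set [7].

**Lemma 1.1.** *Let $E$ be uniformly smooth, $V:C\to C$ nonexpansive and $\mu$ a Banach limit. If $\{x_n\}\subset C$ is bounded and $x_{n+1}-Vx_n\to0$, then there is $z\in F(V)$ such that*
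$$
\mu_n\langle y-z,J(x_n-z)\rangle\le0\qquad\text{for all }y\in C. \tag{1.3}
$$

*Proof.* The function $\varphi(y)=\mu_n\|x_n-y\|^2$ is convex, continuous and coercive. For $y\in C$,
$$
\varphi(Vy)=\mu_n\|x_{n+1}-Vy\|^2=\mu_n\|Vx_n-Vy\|^2\le\varphi(y).
$$
As $E$ is reflexive, the set $M$ of minimizers of $\varphi$ on $C$ is therefore nonempty, weakly compact, convex and $V$-invariant.

If $z\in M$ and $y\in C$, then (1.2) gives, as $t\downarrow0$,
$$
0\le\varphi(z+t(y-z))-\varphi(z)=-2t\,\mu_n\langle y-z,J(x_n-z)\rangle+o(t).
$$
So every $z\in M$ satisfies (1.3), and it remains to find a fixed point in $M$.

By weak compactness and Zorn's lemma, $M$ contains a minimal nonempty closed convex $V$-invariant set $K$. Take an orbit $v_n=V^nv_0$ in $K$ and put $\psi(y)=\mu_n\|v_n-y\|^2$ for $y\in E$. As above, the minimizers of $\psi$ on $K$ form a nonempty closed convex invariant set. Hence $\psi$ has a constant value $\rho$ on $K$.

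By reflexivity there is $b\in E$ with $\langle b,x^*\rangle=\mu_n\langle v_n,x^*\rangle$ for all $x^*\in E^*$, and $b\in K$ by the separation theorem. For every $y\in E$,
$$
\|b-y\|^2=\mu_n\langle v_n-y,J(b-y)\rangle\le\tfrac12\psi(y)+\tfrac12\|b-y\|^2,
$$
so $\|y-b\|^2\le\psi(y)$. Now let $y\in K$, $0<t<1$ and $h=t(y-b)$. Then $y-h\in K$, and so by (1.2)
$$
\rho+(1+t)^2\|y-b\|^2\le\psi(y-h)+\psi(y+h)=2\rho+o(t),
$$
uniformly in $y\in K$. Put $y=v_n$ and apply $\mu$. Since $\mu_n\|v_n-b\|^2=\psi(b)=\rho$, we get $(1+t)^2\rho\le\rho+o(t)$. Thus $\rho=0$. It follows that $K=\{b\}$, and so $Vb=b$. $\square$

## 2. Main results

**Theorem 2.1.** *Let $C$ be a nonempty closed convex subset of a real uniformly smooth Banach space $E$. Let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$, and let $f:C\to C$ be a contraction with constant $\alpha\in(0,1)$. Suppose that $\{\alpha_n\}\subset(0,1)$ and $\{\beta_n\}\subset[0,1]$ satisfy*

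(i) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(ii) $\beta_n\to\beta$ *for some* $\beta<1$;

(iii) $\sum|\alpha_{n+1}-\alpha_n|<\infty$.

*Then the sequence (1.1) converges strongly to the unique $z\in F(T)$ such that*
$$
\langle f(z)-z,J(z-p)\rangle\ge0\qquad\text{for all }p\in F(T). \tag{2.1}
$$

*Proof.* Put $c=1-\alpha$ and $V=\beta I+(1-\beta)T$. Then $V:C\to C$ is nonexpansive and $F(V)=F(T)$. There are four steps.

**(I)** *The sequence $\{x_n\}$ satisfies the hypotheses of Lemma 1.1.*

For $p\in F(T)$ we have $\|y_n-p\|\le\|x_n-p\|$, and hence
$$
\|x_{n+1}-p\|\le(1-c\alpha_n)\|x_n-p\|+\alpha_n\|f(p)-p\|.
$$
By induction, $\|x_n-p\|\le\max\{\|x_0-p\|,\|f(p)-p\|/c\}$. So $x_n$, $y_n$, $Tx_n$ and $f(x_n)$ are bounded, and
$$
x_{n+1}-Vx_n=\alpha_n(f(x_n)-y_n)+(\beta_n-\beta)(x_n-Tx_n)\to0 .
$$

**(II)** *The step sizes define a Banach limit.*

Set
$$
P_n=\prod_{k<n}(1+c\alpha_k),\qquad w_n=P_{n+1}-P_n=c\alpha_nP_n .
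$$
Then $P_n\uparrow\infty$ by (i), and $\sum_{k<n}w_k=P_n-1$. So the averages $P_n^{-1}\sum_{k<n}w_ks_k$ of a convergent sequence tend to its limit. Fix any free ultrafilter $\mathcal U$ on the nonnegative integers, and for bounded $\{s_n\}$ define
$$
\mu_ns_n=\lim_{n\to\mathcal U}\frac1{P_n}\sum_{k<n}w_ks_k . \tag{2.2}
$$
Only shift invariance needs checking. We have $w_{k+1}-w_k=c(\alpha_{k+1}-\alpha_k)P_k+c\alpha_{k+1}w_k$. So if all $|s_k|\le1$, summation by parts gives
$$
\frac1{P_n}\Big|\sum_{k<n}w_k(s_{k+1}-s_k)\Big|
\le\frac{w_0}{P_n}+c\alpha_n+c\sum_{k<n}|\alpha_{k+1}-\alpha_k|\frac{P_k}{P_n}+\frac c{P_n}\sum_{k<n}w_k\alpha_{k+1}.
$$
The third term tends to $0$ by (iii) and dominated convergence, and the others do so by (i). Thus $\mu$ is a Banach limit.

**(III)** *For every $p\in F(T)$,*
$$
c\lim_{n\to\mathcal U}\|x_n-p\|^2+(1+\alpha)\,\mu_n\|x_n-p\|^2\le2\,\mu_n\langle f(x_n)-p,J(x_{n+1}-p)\rangle. \tag{2.3}
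$$

Write $d_n=\|x_n-p\|^2$ and $g_n=\langle f(x_n)-p,J(x_{n+1}-p)\rangle$. By (1.1),
$$
d_{n+1}=\alpha_ng_n+(1-\alpha_n)\langle y_n-p,J(x_{n+1}-p)\rangle\le\alpha_ng_n+(1-\alpha_n)\frac{d_n+d_{n+1}}2 .
$$
That is, $d_{n+1}-d_n+\alpha_n(d_n+d_{n+1})\le2\alpha_ng_n$. Multiplying by $cP_n$ and using $P_n=P_{n+1}-w_n$, we obtain
$$
c\,(P_{n+1}d_{n+1}-P_nd_n)+w_n(d_n+\alpha d_{n+1})\le2w_ng_n .
$$
Sum over $n<N$, divide by $P_N$ and let $N\to\mathcal U$. The first term telescopes and $\mu_nd_{n+1}=\mu_nd_n$, so (2.3) follows.

**(IV)** *The sequence converges to the solution of (2.1).*

Let $z\in F(T)$ be given by Lemma 1.1 for this $\mu$. Write $f(x_n)-z=(f(x_n)-f(z))+(f(z)-z)$ and use (1.3) with $y=f(z)$. This gives
$$
2\mu_n\langle f(x_n)-z,J(x_{n+1}-z)\rangle\le\alpha\,\mu_n\big(\|x_n-z\|^2+\|x_{n+1}-z\|^2\big)=2\alpha\,\mu_n\|x_n-z\|^2 .
$$
Since $2\alpha<1+\alpha$, inequality (2.3) with $p=z$ forces
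$$
\lim_{n\to\mathcal U}\|x_n-z\|^2=0\qquad\text{and}\qquad\mu_n\|x_n-z\|^2=0. \tag{2.4}
$$

Consequently $\mu_nG(x_n,x_{n+1})=G(z,z)$ for every continuous $G:C\times C\to\mathbb R$ that is bounded on bounded sets. Indeed, for each $\varepsilon>0$ there is $L$ such that, for all $n$,
$$
|G(x_n,x_{n+1})-G(z,z)|\le\varepsilon+L\big(\|x_n-z\|^2+\|x_{n+1}-z\|^2\big).
$$
For arbitrary $p\in F(T)$ we may therefore replace $x_n$ and $x_{n+1}$ by $z$ throughout (2.3). As $c+1+\alpha=2$, the result is $\|z-p\|^2\le\langle f(z)-p,J(z-p)\rangle$, which is (2.1).

If $z'\in F(T)$ also solves (2.1), adding the two inequalities gives
$$
\|z-z'\|^2\le\langle f(z)-f(z'),J(z-z')\rangle\le\alpha\|z-z'\|^2,
$$
so $z'=z$. In particular, $z$ does not depend on $\mathcal U$. By (2.4), $\|x_n-z\|\to0$ along every free ultrafilter. Every infinite set of indices belongs to a free ultrafilter, so $x_n\to z$. $\square$

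**Corollary 2.1** (Chang, Lee and Chan [4, Theorem 2.1]). *Let $E$ be a real uniformly smooth Banach space, $A$ an $m$-accretive mapping in $E$, and $r>0$. Let $S:E\to E$ be nonexpansive with $F(S)\cap F(J_r)=F(SJ_r)\ne\emptyset$, and let $f:E\to E$ be a contraction. Suppose that $\alpha_n\in(0,1)$, that $\beta_n\in[0,a)$ for some $a\in(0,1)$, and that*
$$
\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\sum|\alpha_{n+1}-\alpha_n|<\infty,\quad\sum|\beta_{n+1}-\beta_n|<\infty .
$$
*Then for every $x_0\in E$ the sequence (1.1) with $T=SJ_r$ converges strongly to a point $z\in F(S)\cap A^{-1}(0)$, and*
$$
\langle(f-I)z,J(z-y)\rangle\ge0\qquad\text{for all }y\in F(S)\cap A^{-1}(0).
$$

*Proof.* The mapping $T$ is nonexpansive and $F(T)=F(S)\cap A^{-1}(0)\neq\emptyset$. The sequence $\{\beta_n\}$ has bounded variation, so it converges to some $\beta\le a<1$. Apply Theorem 2.1 with $C=E$. $\square$

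**Remark 2.1.** Condition (iii) was used only for the third term of the estimate in step (II). That term equals $P_n^{-1}\sum_{k<n}w_k|\alpha_{k+1}/\alpha_k-1|$. So the same proof works if (iii) is replaced by Xu's condition $\alpha_{n+1}/\alpha_n\to1$ from [17].

The method also covers the second class of spaces considered in [4].

**Theorem 2.2.** *Theorem 2.1 remains true if, instead of being uniformly smooth, $E$ is reflexive and $J$ is single-valued and weak-to-weak\* sequentially continuous.*

*Proof.* Steps (I)–(IV) use uniform smoothness only through Lemma 1.1 and the joint continuity of $\langle h,Jx\rangle$. The latter is now immediate, so it suffices to prove the lemma. Its first paragraph uses only reflexivity, and provides $\varphi$ and $M$.

We find a fixed point in $M$ by the classical argument of Minty and Browder. Fix $v_0\in M$, and for $n\ge1$ let $v_n\in M$ be the fixed point of the contraction $y\mapsto\frac1nv_0+(1-\frac1n)Vy$. Then $v_n-Vv_n\to0$, and a subsequence of $\{v_n\}$ converges weakly to some $z\in M$. For $y\in M$, nonexpansiveness gives
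$$
\langle(v_n-Vv_n)-(y-Vy),J(v_n-y)\rangle\ge0,
$$
and in the limit $\langle Vy-y,J(z-y)\rangle\ge0$. Take $y=z+t(Vz-z)$, divide by $t$ and let $t\downarrow0$. This yields $\|Vz-z\|^2\le0$, so $z\in F(V)$.

To prove (1.3), let $y\in C$, $h=y-z$ and $0<t<1$. The inequality $\|x+u\|^2\ge\|x\|^2+2\langle u,Jx\rangle$, which is a rearrangement of $2\langle x+u,Jx\rangle\le\|x+u\|^2+\|x\|^2$, gives
$$
2t\,\mu_n\langle h,J(x_n-z-th)\rangle\le\varphi(z)-\varphi(z+th)\le0 .
$$
As $t\downarrow0$, we have $\langle h,J(x_n-z-th)\rangle\to\langle h,J(x_n-z)\rangle$ uniformly in $n$. Otherwise the two expressions would stay a fixed distance apart along some $t_k\to0$ and $n_k$, where we may assume that $x_{n_k}$ converges weakly to a point $x$. But both would then tend to $\langle h,J(x-z)\rangle$. Dividing by $2t$ and letting $t\downarrow0$ now proves (1.3). $\square$

Taking $C=E$, $T=J_r$ and $f$ constant in Theorem 2.2 gives [4, Theorem 2.2].
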